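# Clustering with Faulty Centers under Every Monotone Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

In clustering with faulty centers, each selected center is open independently with its own probability. Every client travels to the nearest open center, or to a fixed backup center that never fails. We study the problem of minimizing the expected value of an arbitrary monotone norm of the resulting distance vector, in general metrics. The norm is given by an oracle and need not be symmetric.

We give two randomized polynomial time algorithms. The first selects at most $(1+\varepsilon)k$ centers whose expected cost is $O(1/\varepsilon^2)$ times that of the best $k$ centers. The second is an $O(1)$-approximation for the facility location version, where arbitrary opening costs replace the bound $k$. Neither ratio depends on the norm or on the probabilities. With polynomially many oracle calls, the extra centers and a loss of $\Omega(1/\varepsilon)$ are unavoidable, even when no center fails.

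**2012 ACM Subject Classification** Theory of computation → Facility location and clustering

**Keywords and phrases** clustering, faulty centers, minimum norm optimization, stochastic optimization

## 1 Introduction

Most work on clustering under uncertainty places the uncertainty on the clients. Fox, Huang, and Raichel [9] placed it on the centers. In their model one commits to $k$ centers, each of which then turns out to be open or closed at random. They gave fixed parameter tractable approximations for the expected $k$-center, $k$-median, and $k$-means costs. They also observed that these objectives correspond to three norms of the vector of client distances.

In this paper we ask whether faulty centers can be handled in polynomial time for *every* monotone norm of this vector. Examples include the average distance in the worst served district, the sum of the hundred largest weighted distances, and the expected radius of a random set of clients. Such objectives matter when centers fail, since they measure which clients lose service together.

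This is also what makes them difficult. Consider $m$ districts of $m$ clients each, with the objective being the largest average distance in a district. Suppose each client has distance $1$ with probability $1/m$, and distance $0$ otherwise. If the clients are independent, the expected cost is $O((\log m)/m)$. If the districts are independent and each fails as a unit, it is $\Omega(1)$. Thus the individual distance distributions do not determine the cost. An algorithm must also control the dependence between clients, and this dependence changes with the centers it selects. We show that this can be done.

### Related Work

For general metrics, Fox *et al.* [9] gave a $5$-approximation for Faulty $k$-Center in $O(8^k kn)$ time. In Euclidean space of fixed dimension they gave $(1+\varepsilon)$-approximations for all three objectives, again in time exponential in $k$. In operations research, the expected sum of distances under random failures is studied as reliable facility location [4, 8, 22]. Shen, Zhan, and Zhang [20] obtained a $4$-approximation when all failure probabilities are equal. Related models include fault tolerant $k$-median [13], where each client connects to a prescribed number of centers, and clustering of uncertain clients [7, 12].

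Without failures, Chakrabarty and Swamy [6] gave a constant factor approximation with exactly $k$ centers for every monotone *symmetric* norm. Pulyassary and Swamy [18] recently gave a faster algorithm that uses $O(k)$ centers. For monotone norms without symmetry, Abbasi *et al.* [1] gave parameterized approximation schemes in several classes of metrics. In polynomial time, the filtering method of Lin and Vitter [17] yields an $O(1/\varepsilon)$-approximation with $(1+\varepsilon)k$ centers for any monotone norm, since it bounds each client's distance separately. This is the failure-free benchmark for our clustering result.

Ibrahimpur and Swamy [14] introduced the problem of minimizing the expected norm of a random cost vector, with applications to load balancing and spanning trees. Their framework requires a symmetric norm and independent coordinates. We have neither. We know of no earlier polynomial time constant factor guarantee for arbitrary monotone norms with faulty centers, even using $O(k)$ centers.

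### 1.1 Preliminaries

Let $P$ be a set of $n$ points in a metric space with distance $d$. Each $i\in P$ has a probability $prob(i)$ of being open if selected. A further point $o$, the *backup*, is always open and is not counted among the selected centers.

A norm $f$ on $\mathbb{R}^P$ is *monotone* if $f(u)\le f(u')$ whenever $0\le u\le u'$. We allow $f$ to ignore some coordinates, so a point need not be a client. Throughout, $z\ge1$ is a fixed integer, on which hidden constants may depend. Powers of vectors are taken coordinatewise. We write $u(S)=\sum_{i\in S}u_i$, and $\mathbf 1_x$ for the unit vector of $x$.

▶ **Definition 1.** *For $C\subseteq P$, let the* realization *$R$ contain each $i\in C$ independently with probability $prob(i)$. Define*
$$Y_C(x)=d(x,R\cup\{o\}) \qquad\text{and}\qquad cost(C)=E[f(Y_C^z)].$$

▶ **Problem 2** (Faulty Norm $k$-Clustering). *Given $P$, $o$, the probabilities, $f$, and an integer $k\ge 1$, minimize $cost(C)$ subject to $|C|\le k$.*

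▶ **Problem 3** (Faulty Norm Facility Location). *Given $P$, $o$, the probabilities, $f$, and opening costs $c_i\ge0$, minimize $c(C)+cost(C)$.*

The main case is $z=1$. Faulty $k$-Center, $k$-Median, and $k$-Means are the cases $(f,z)=(\ell_\infty,1)$, $(\ell_1,1)$, and $(\ell_1,2)$ of Problem 2.

We access $f$ through an approximate subgradient oracle. Given $u\ge0$, it returns a rational vector $a(u)\ge0$ of polynomial bit length such that
$$\langle a(u),u\rangle\ge f(u)/2 \qquad\text{and}\qquad \langle a(u),u'\rangle\le f(u')\ \text{ for all } u'\ge0. \tag{1}$$
Such an oracle can be built from an evaluation oracle by the ellipsoid method [11]. All input numbers are rationals with numerator and denominator at most $2^b$, and every nonzero $f(\mathbf 1_x)$ lies in $[2^{-b},2^b]$. Polynomial means polynomial in $n$ and $b$.

▶ **Remark 4.** The backup is one of two conventions proposed in [9] for the event $R=\emptyset$. The other charges a fixed penalty. If the penalty is at least the cost of every realization with one open center, it reduces to our convention up to a constant factor. Indeed, the triangle inequality for a diametral pair shows that $diam(P)^z f(1,\dots,1)$ is at most $2^z$ times the penalty. So we may place $o$ at a common distance $\Delta\ge diam(P)$ from all points, with $\Delta^z f(1,\dots,1)$ within a constant factor of the penalty.

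### 1.2 Our Contribution

Our algorithms are randomized and run in polynomial time. They apply to every metric, every monotone norm given by the oracle (1), and arbitrary independent probabilities.

For Faulty Norm Facility Location we give an $O(1)$-approximation (Theorem 13). For Faulty Norm $k$-Clustering we find at most $(1+\varepsilon)k$ centers whose cost is $O(\varepsilon^{-z-1})$ times the optimum for $k$ centers (Theorem 19). Both guarantees extend to the conditional value at risk at inverse polynomial levels (Corollary 21).

In the oracle model, exactly $k$ centers allow no ratio better than $\Omega(\sqrt k/\log k)$. For fixed $\varepsilon$, using $(1+\varepsilon)k$ centers allows no ratio better than $\Omega(1/\varepsilon)$. These bounds hold without failures, and follow from an argument of Svitkina and Fleischer [23] (Proposition 20). Hence, for $z=1$, failures worsen the best possible tradeoff by a factor of at most $O(1/\varepsilon)$. We do not know whether this factor is needed. Unlike those of [9], our running times are far from linear.

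We start from Lemma 6 of [9], which compares two solutions by matching each center of one to a nearby center of the other that is at least as reliable. We replace the matching by a flow of reliability, at all distance scales at once. We then charge the cost of our solution to balls, and show that the flow need only exist on balls carrying a small fixed fraction of the charge. This lets us round a distribution over solutions, and then improve the distribution if the rounded solution is poor.

The outer loop is a form of round-or-cut, as used for capacitated facility location in [2], implemented with multiplicative weights [3]. Other borrowed ideas are credited where they are used.

## 2 Comparing Solutions by Flows

In this section we set up the tools shared by both algorithms. We first make reliability additive. Let $\theta=1-1/(2n)$.

▶ **Lemma 5.** *Losing a factor of $4$ in $cost(\cdot)$, we may assume that each point $i$ is closed with probability $\theta^{w_i}$, where $w_i\ge 0$ is a polynomially bounded integer.*

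**Proof.** A set of cost zero must contain $\{x: f(\mathbf 1_x)>0,\ d(x,o)>0\}$, and then this subset has cost zero as well. We try this subset separately, so we need only compete with sets of positive cost. Their cost is at least $2^{-(n+z+1)b}$, while no realization costs more than $n2^{(z+1)b}$. Thus raising every closing probability that equals $0$ to $2^{-(n+2z+2)b}/n^2$ at most doubles their cost.

Now let $q_i>0$ be the closing probability of $i$. Replace it by $\theta^{w_i}$, where $w_i$ is the largest integer with $\theta^{w_i}\ge q_i$. An old realization can be generated from a new one by adding each center independently with probability $1-q_i/\theta^{w_i}<1/(2n)$. Nothing is added with probability at least $1/2$, so costs at most double again. Neither change decreases the cost of any set. ◀

We call $w_i$ the *weight* of $i$. The points of positive weight form the set $F$ of *candidates*. Let $A$ be the set of *clients*, which index the coordinates of $f$. Until Section 4 we have $A=P$.

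Fix a *stretch* $K\ge4$, to be chosen by each algorithm. Let $r_0=2^{-b}/(2K)$ and $r_t=4^tr_0$ for $0\le t\le T$, where $T$ is the least index with $Kr_T\ge2^b$. Every distance $s$ in the instance satisfies
$$\sum_{t:\,r_t<s}r_t^z\le2s^z \qquad\text{and}\qquad \Big(\frac{s}{4K}\Big)^z\le\sum_{t:\,Kr_t<s}r_t^z\le 2\Big(\frac sK\Big)^z. \tag{2}$$
A *ball* is a pair $e=(x,t)$ with $x\in A$. Its center is $x$, its radius is $r(e)=r_t$, and it contains the candidates $B(e)=\{i\in F: d(x,i)\le r_t\}$.

▶ **Definition 6.** *Let $C,X\subseteq F$, and let $\mathcal G$ be a set of balls. We say $C$* dominates *$X$ on $\mathcal G$ if there is a single flow from $X$ to $C$ with two properties. Each $h\in C$ receives at most $w_h$. For every $e\in\mathcal G$, each $i\in X\cap B(e)$ sends a total of $w_i$, all of it to points within distance $(K-1)r(e)$ of $i$.*

For a solution $C$, define the *charge* of a ball by
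$$g_C(x,t)=r_t^z\cdot E\big[a_x(Y_C^z)\,\mathbf 1[Y_C(x)>Kr_t]\big],$$
and let $G_C$ be the sum of all charges. The next lemma says that any solution $X$ pays for the charge of the balls on which $C$ dominates it.

▶ **Lemma 7.** *For all $C,X\subseteq F$ the following hold.*

*(a) $K^zG_C/2\le cost(C)\le2(4K)^zG_C$.*

*(b) If $C$ dominates $X$ on $\mathcal G$, then $g_C(\mathcal G)\le2\,cost(X)$.*

*(c) In time polynomial in the input size, $T$, and $1/\eta$, one can compute $\hat g\ge0$ such that $\sum_e|\hat g(e)-g_C(e)|\le\eta G_C$ with high probability.*

**Proof.** For (a), apply the second part of (2) with $s=Y_C(x)$, and then use (1).

For (b), the supplies and capacities in Definition 6 are integers, so we may take the flow to be integral. Think of a center $i$ as tossing $w_i$ coins, each showing heads with probability $1-\theta$. The center is open if any of its coins shows heads.

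The flow maps the coins of the sending centers of $X$ injectively to coins of $C$. Identify each coin with its image, and toss all distinct coins independently. Both realizations then have their correct distributions.

Let $(x,t)\in\mathcal G$ and suppose $Y_X(x)\le r_t$. Either $d(x,o)\le r_t$, or some $i\in X\cap B(x,t)$ has a coin showing heads. In the second case, that coin opens a center of $C$ within distance $(K-1)r_t$ of $i$. In both cases $Y_C(x)\le Kr_t$. Therefore, by (2) and (1),
$$g_C(\mathcal G)\le E\Big[\sum_x a_x(Y_C^z)\sum_{t:\,r_t<Y_X(x)}r_t^z\Big]\le2E\big[\langle a(Y_C^z),Y_X^z\rangle\big]\le2\,cost(X).$$

For (c), we sample conditionally, as in [15]. The probability $q$ that $Y_C(x)>Kr_t$ is an explicit product. If $q=0$ the charge is zero. Otherwise, we sample conditioned on this event by closing all centers within distance $Kr_t$ of $x$. The value $r_t^z\,q\,a_x(Y_C^z)$ is then an unbiased estimate of $g_C(x,t)$. It is nonnegative and at most
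$$r_t^z\,q\,f(\mathbf 1_x)\le cost(C)/K^z\le2\cdot4^zG_C.$$
Hoeffding's inequality and a union bound over the balls finish the proof. ◀

### 2.1 Reduction to Rounding

Give each candidate an integer *size* between $0$ and $k$, where $k\le n$. Call $X\subseteq F$ *feasible* if its total size is at most $k$. Fix a laminar family $\mathcal L$ of subsets of $F$. A *test* is a function of $X$ of one of the forms
$$\mathbf 1[i\in X]\quad(i\in F),\qquad\qquad \mathbf 1[w(X\cap S)>W]\quad(S\in\mathcal L,\ W\in\{0,\dots,w(F)\}).$$
The number $M$ of tests is polynomial. A *score* is a nonnegative linear combination of tests. To *announce* a distribution over feasible sets means to list the exact expectation of every test.

▶ **Lemma 8.** *For any $\delta\in(0,1)$ there is a deterministic procedure, running in time polynomial in the input size and $1/\delta$, that proceeds in rounds. In round $j$ it announces a distribution $\pi_j$ giving every feasible set positive probability, and then receives a score $\ell_j$ with $E_{\pi_j}[\ell_j]\le1-\delta$. For every feasible $X$, some round has $\ell_j(X)\le1-\delta/2$.*

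**Proof.** Let $\Lambda=4M/\delta$. Replace each coefficient $\alpha$ of $\ell_j$ by $\lfloor\Lambda\min(\alpha,1)\rfloor$. This gives an integer valued score $s_j\le M\Lambda$ with $E_{\pi_j}[s_j]\le\Lambda-4M$. Since tests take values $0$ and $1$, the inequality $\ell_j(X)>1-\delta/2$ implies $s_j(X)\ge\Lambda-3M$.

Let $\omega=1+\delta/(8M\Lambda)$ and $\gamma=\ln\omega$. In round $j$, give a feasible set $X$ the value $\omega^{s_1(X)+\dots+s_{j-1}(X)}$, and let $\pi_j$ be proportional to these values. Since $\gamma s_j\le\delta/8$, round $j$ multiplies the total value by
$$E_{\pi_j}[\exp(\gamma s_j)]\le1+\gamma(1+\delta/8)(\Lambda-4M)\le\exp\big(\gamma(\Lambda-3.5M)\big).$$
Initially the total value is at most $2^n$. Suppose $\ell_j(X)>1-\delta/2$ in each of $J$ rounds. Then $X$ alone reaches value at least $\exp(J\gamma(\Lambda-3M))$, which forces $J\le2n/(\gamma M)$. So $O(nM/\delta^2)$ rounds suffice.

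The value of $X$ is a product of one factor for each $i\in X$ and one factor for each $S\in\mathcal L$, the latter depending only on $w(X\cap S)$. We can therefore compute the total value by dynamic programming up the laminar family, with tables indexed by the size and weight of $X\cap S$. Restricting the computation to sets passing a given test yields the expectation of that test. All numbers have polynomial bit length. ◀

▶ **Definition 9.** *A* $\delta$-rounding *is a polynomial time procedure that takes an announced distribution $\pi$ of full support and outputs a set $C\subseteq F$. Given any nonnegative numbers $g(e)$ on the balls that sum to $1$, it then outputs a score $\ell$ such that:*

*(i) $E_\pi[\ell]\le1-\delta$.*

*(ii) For every feasible $X$ there are sets of balls $\mathcal G_1$ and $\mathcal G_2$, on each of which $C$ dominates $X$, with $g(\mathcal G_1)+g(\mathcal G_2)\ge1-\ell(X)$.*

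Note that this definition involves neither the norm nor the realizations.

▶ **Lemma 10.** *Given a $\delta$-rounding, polynomially many calls to it suffice to find one of its outputs $C$ such that, with high probability, $cost(C)=O(K^z/\delta)\cdot cost(X)$ for every feasible $X$.*

**Proof.** Run Lemma 8. In each round, round the announced distribution to a set $C$, and apply Lemma 7(c) with $\eta=\delta/8$. Assume that all estimates succeed. Let $\hat G=\sum_e\hat g(e)$. If $\hat G=0$ then $cost(C)=0$, and we stop. Otherwise give $\hat g/\hat G$ to the rounding, and pass the resulting score to Lemma 8. At the end, return the set with the smallest $\hat G$.

Fix a feasible $X$, and take a round with $\ell(X)\le1-\delta/2$. By (ii) and Lemma 7(b),
$$\tfrac7{16}\delta G_C\le\tfrac12\delta\hat G\le\hat g(\mathcal G_1)+\hat g(\mathcal G_2)\le4\,cost(X)+\tfrac14\delta G_C.$$
Hence $G_C\le22\,cost(X)/\delta$ in that round. The total charge of the returned set is at most $9/7$ times as large, and Lemma 7(a) gives the claim. ◀

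### 2.2 Prices

Domination is a Hall condition with exponentially many constraints. The next lemma bounds the charge on which it fails by a single linear function of $X$. The prices are obtained by repeatedly removing a densest set, as in Fujishige's lexicographically optimal bases [10]. From now on, $y_i=\Pr_{X\sim\pi}[i\in X]>0$.

▶ **Lemma 11.** *Let $C_0\subseteq C$, $F_1=F\setminus C_0$, and $\lambda>0$. Let $\mathcal E$ be a set of balls, with a subset $N(e)\subseteq B(e)\cap F_1$ for each $e\in\mathcal E$. Write $\bar N(e)=(B(e)\cap F_1)\setminus N(e)$.*

*Suppose there is a flow from $F_1$ to $C\setminus C_0$ in which each $h$ receives at most $w_h$, and for every $e\in\mathcal E$, each $i\in N(e)$ sends $\lambda w_iy_i$ over distances at most $(K-3)r(e)$.*

*Then for any $g\ge0$ one can compute in polynomial time prices $p_i\ge0$ with $\sum_ip_iw_iy_i\le g(\mathcal E)$ such that, for every $X\subseteq F$, the set $C$ dominates $X$ on some $\mathcal G\subseteq\mathcal E$ with*
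$$g(\mathcal E\setminus\mathcal G)\le\frac1\lambda\sum_{i\in X}p_iw_i+\sum_{e\in\mathcal E}g(e)\,|X\cap\bar N(e)|. \tag{3}$$

**Proof.** Let $\nu_i=w_iy_i$. We price candidates in phases, starting with all balls that have $N(e)\ne\emptyset$. In a phase, let $N'(e)$ be the unpriced part of $N(e)$, and let $N'(Q)=\bigcup_{e\in Q}N'(e)$.

Using parametric minimum cut, find a nonempty set $Q$ of remaining balls maximizing $g(Q)/\nu(N'(Q))$. Add to $Q$ every remaining ball $e$ with $N'(e)\subseteq N'(Q)$, which keeps the ratio maximum. Give this ratio as the price to all of $N'(Q)$, record $N^*(e)=N'(e)$ for each $e\in Q$, and remove $Q$. Candidates that are never priced get price $0$.

Each phase contributes $g(Q)$ to $\sum_ip_i\nu_i$, so this sum is at most $g(\mathcal E)$. Prices do not increase from one phase to the next, since otherwise the union of the two sets would have had a larger ratio. Hence the points of $N^*(e)$ have the lowest price in $N(e)$. Applying maximality within each phase also shows that every set $\mathcal U$ of balls with nonempty $N(e)$ satisfies
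$$g(\mathcal U)\le\sum_{i\in\bigcup_{e\in\mathcal U}N^*(e)}p_i\nu_i. \tag{4}$$

Now fix $X$, and place an empty reservoir of capacity $\lambda\nu_j$ at each $j\in F_1$. Process the balls of $\mathcal E$ by increasing radius. For a ball $e$, move the not yet moved weight of $X\cap N(e)$ into the reservoirs of $N^*(e)$, as far as room allows. Let $\mathcal U$ be the set of balls for which room runs out.

For each $e\in\mathcal U$, all reservoirs of $N^*(e)$ are full. Weight never moves to a point of higher price, so (4) gives
$$\lambda\, g(\mathcal U)\le\sum_{j\text{ full}}p_j\lambda\nu_j\le\sum_{i\in X}p_iw_i.$$
Let $\mathcal G$ consist of the balls $e\in\mathcal E\setminus\mathcal U$ with $X\cap\bar N(e)=\emptyset$. Then (3) holds.

It remains to show domination. Let each point of $X\cap C_0$ send its weight to itself, and drain each reservoir proportionally along the given flow. All capacities are respected. Let $e\in\mathcal G$ and $i\in X\cap B(e)\cap F_1$. Then $i\in N(e)$, and all weight of $i$ was moved by balls $e'$ with $r(e')\le r(e)$. Such weight travels at most $2r(e')$ to a reservoir in $N(e')$, and at most $(K-3)r(e')$ from there. ◀

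## 3 Facility Location

In this section we give a $\frac12$-rounding of stretch $K=17$, whose output has opening cost at most $36\sum_ic_iy_i$. It uses only the marginals $y$, so we take $\mathcal L=\emptyset$. As in capacitated covering [5], we treat separately the need for one heavy center and the need for enough total weight.

Let $C_0=\{i: y_i\ge1/32\}$ and $F_1=F\setminus C_0$. Call a ball $e$ *thick* if $y(B(e)\cap F_1)\ge1/4$. For a thick ball, let $\tau(e)$ be the largest integer $\tau$ such that
$$y(\{i\in B(e)\cap F_1: w_i\ge\tau\})\ge1/4,$$
and let $N(e)=\{i\in B(e)\cap F_1: w_i\le\tau(e)\}$. For other balls let $N(e)=\emptyset$. In both cases $y(\bar N(e))<1/4$.

▶ **Lemma 12.** *In polynomial time one can find $C_1\subseteq F_1$ with $c(C_1)\le4\sum_ic_iy_i$ such that every thick ball $e$ has a* hub *in $C_1$, meaning a point of weight at least $\tau(e)$ within distance $6r(e)$ of its center.*

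**Proof.** Scan the thick balls by increasing radius, breaking ties by decreasing $\tau$. Keep $e$ unless some previously kept ball $e'$ has $\tau(e')\ge\tau(e)$ and has its center within distance $4r(e)$ of the center of $e$.

For a kept ball $e$, let $S(e)$ be the union of $B(e)$ and all sets $S(e')$ that meet $B(e)$, over kept balls $e'$ of smaller radius. Radii grow by factors of $4$, so by induction $S(e)$ lies within distance $2r(e)$ of the center of $e$. Kept balls of equal radius $r$ have centers more than $4r$ apart, so their sets are disjoint.

We claim that if $r(e')<r(e)$ and $S(e')$ meets $S(e)$, then $S(e')\subseteq S(e)$. This is immediate if $S(e')$ meets $B(e)$. Otherwise it meets a set $S(e'')$ of radius smaller than $r(e)$ that meets $B(e)$. By induction these two sets are nested, and necessarily $S(e')\subseteq S(e'')\subseteq S(e)$. In this situation the centers of $e$ and $e'$ are within distance $4r(e)$. Since $e$ was kept, we get $\tau(e')<\tau(e)$.

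Thus the kept balls form a forest in which $\tau$ increases toward the roots. Consider the linear program that minimizes $\sum_ic_i\xi_i$ subject to $\xi\ge0$ and
$$\xi(\{i\in S(e)\cap F_1: w_i\ge\tau(e)\})\ge1\qquad\text{for every kept } e.$$
The constraints containing a given variable form an upward path in the forest. The constraint matrix is therefore a network matrix, and so it is totally unimodular [19]. Since $4y$ is feasible, we can find an integral solution $C_1$ of cost at most $4\sum_ic_iy_i$. Each thick ball uses the point that covers it or the ball that eliminated it. This point is within distance $4r(e)+2r(e)$ of its center. ◀

▶ **Theorem 13.** *Consider an instance of Faulty Norm Facility Location in any metric space, with any monotone norm given by the oracle (1). For any budget $L\ge0$, a randomized polynomial time algorithm finds a set $C$ with $c(C)\le72L$ and, with high probability,*
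$$cost(C)=O(1)\cdot\min\{cost(X): c(X)\le L\}.$$
*Consequently, Problem 3 has a randomized polynomial time $O(1)$-approximation.*

**Proof.** If $L=0$, select all points of opening cost zero. Otherwise discard the candidates with $c_i>L$, give each remaining candidate size $\lfloor nc_i/L\rfloor$, and set $k=n$. Every set of candidates within the budget is feasible, and every feasible set has opening cost at most $2L$. Thus $\sum_ic_iy_i\le2L$ for every announced distribution.

We now build the flow required by Lemma 11, with $\lambda=4$ and $\mathcal E$ the set of all balls. For each $i\in\bigcup_eN(e)$, take a ball $e$ of smallest radius with $i\in N(e)$. Assign $i$ to a hub $h$ of $e$, and put $\rho_i=r(e)$. Then $w_i\le w_h$ and $d(i,h)\le7\rho_i$.

Next we group points in the manner of Shmoys and Tardos [21]. For each hub $h$ and integer $j\ge0$, list the points assigned to $h$ with weight in $(2^{-j-1}w_h,\,2^{-j}w_h]$, in order of increasing $\rho_i$. Cut the list into consecutive groups whose $y$-values sum to a number in $[1/32,1/16)$, except that the last group may have less. The cheapest point of each group other than the last is its *representative*.

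Let $C$ consist of $C_0$, $C_1$, and the representatives. A representative costs at most $32$ times the sum of $c_iy_i$ over its group, and each $i\in C_0$ costs at most $32c_iy_i$. So $c(C)\le36\sum_ic_iy_i\le72L$.

Each point $i$ of a first group sends $4w_iy_i$ to its hub. Each point $i$ of a later group sends $4w_iy_i$ to the representative of the preceding group. By the ordering, this flow travels at most $14\rho_i=(K-3)\rho_i$. As a hub, a point $h$ receives at most $\sum_{j\ge0}4\cdot2^{-j}w_h/16=w_h/2$. As a representative, it receives at most $4\cdot2w_h/16=w_h/2$. Hence Lemma 11 applies.

Take the right side of (3) as the score. Its expectation under $\pi$ is at most $1/4+1/4$, so we have a $\frac12$-rounding with $\mathcal G_2=\emptyset$. Lemma 10 proves the first claim.

For the second claim, try $L=0$ and a doubling sequence of budgets from the smallest positive opening cost to at least $c(P)$. Estimate $cost(C)$ for each result within a constant factor by Lemma 7(a) and (c), and return the result with the best total. ◀

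## 4 k-Clustering

In this section all sizes are $1$, and $0<\varepsilon\le1$. Let $opt$ be the least cost of a set of at most $k$ centers. Theorem 13 already gives a constant factor approximation with $O(k)$ centers. To get down to $(1+\varepsilon)k$ centers, we use more of the distribution than its marginals.

We first reduce the number of clients by filtering [17].

▶ **Lemma 14.** *Losing a constant factor in the approximation ratio, we may assume $|A|\le2k$.*

**Proof.** Run Lemma 8 with $\delta=1/2$ and $\mathcal L=\emptyset$. In a round with marginals $y$, let $\rho(x)$ be the smaller of $d(x,o)$ and the least $r$ with $y(\{i: d(x,i)\le r\})\ge1/2$. Scan the points with $\rho(x)<d(x,o)$ by increasing $\rho$. Put $x$ in a set $A'$ if $\{i\in F: d(x,i)\le\rho(x)\}$ is disjoint from the corresponding sets of the points already in $A'$. Since $y(F)\le k$, we have $|A'|\le2k$. Moreover, $\Delta_x=d(x,A'\cup\{o\})$ is at most $2\rho(x)$ for every $x$.

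Let $g_x=a_x(\Delta^z)\Delta_x^z$ and $G=\sum_xg_x\ge f(\Delta^z)/2$. If $G=0$, stop. Otherwise use the score
$$\ell(X)=\frac1G\sum_xg_x\,|\{i\in X: d(x,i)<\rho(x)\}|,$$
whose expectation is at most $1/2$. If $X$ has no point at distance less than $\rho(x)$ from $x$, then $Y_X(x)\ge\Delta_x/2$. So (1) gives $G(1-\ell(X))\le2^zf(Y_X^z)$ in every realization. For an optimal $X$, some round has $\ell(X)\le3/4$. Hence the round with the smallest $G$ has $f(\Delta^z)\le2^{z+3}opt$.

Take $A=A'$ from that round, and let $\sigma(x)$ be the point of $A\cup\{o\}$ nearest to $x$. Replace $f$ by $f'(u)=f((u_{\sigma(x)})_{x\in P})$, where $u\in\mathbb R^A$ and $u_o=0$. Summing coordinates turns the oracle for $f$ into one for $f'$. We always have $|Y_C(x)-Y_C(\sigma(x))|\le\Delta_x$. Therefore, for every $C$ and in every realization, each of the two costs is at most $2^{z-1}$ times the sum of the other and $f(\Delta^z)$. ◀

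### 4.1 The Rounding

Set
$$\lambda=1+\varepsilon/2,\qquad\delta=1-1/\lambda,\qquad H=\lceil192/\varepsilon\rceil,\qquad K=H+5.$$

At level $t$, join two clients if their distance is at most $2r_t$. Each connected component is a *node* of level $t$. The nodes of all levels form a forest under containment. A ball $(x,t)$ *belongs* to the node of level $t$ containing $x$, and the *region* $S_v$ of a node $v$ is the union of the sets $B(e)$ over its balls. Regions of the same level are disjoint, and a region contains the regions of its descendants. We let $\mathcal L$ be the family of regions, which does not depend on $\pi$.

Fix a minimum spanning tree of $A$. A node $v$ of level $t$ is spanned by a subtree whose edges have length at most $2r_t$. Let $len(v)$ be the total length of this subtree. Call $v$ and its balls *short* if $len(v)\le Hr_t$, and *long* otherwise.

For a long node, cut an Euler tour of its subtree into at most $3\,len(v)/(Hr_t)$ arcs of length at most $Hr_t$. Each arc defines a *cell*, the union of $B(x,t)$ over the clients $x$ on the arc. The cells cover the region. Both cells and short regions of level $t$ have diameter at most $(H+2)r_t$.

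There are few enough cells that we can afford a constant number of extra centers for each. Li [16] uses a similar principle for capacitated $k$-median.

▶ **Observation 15.** *There are at most $16k/H$ cells over all levels.*

**Proof.** A tree edge of length $s$ contributes at most $\sum_{t:\,r_t\ge s/2}3s/(Hr_t)\le8/H$ to the count, and there are fewer than $2k$ edges. ◀

Now let $\pi$ be announced. All probabilities in the rest of this subsection and the next are over $X\sim\pi$. Start with $C=C_0=\{i:\lambda y_i\ge1\}$. Each point $i$ of $F_1=F\setminus C_0$ is initially *active*, and holds *mass* $\lambda y_i<1$. We use two operations.

- **Pick**$(S)$. Add the heaviest active point $h\in S$ to $C$, and make it inactive. Withdraw one unit of mass from $S$, starting with all the mass of $h$. If $S$ holds less than one unit, withdraw everything, and call the shortfall a *loan*.
- **Settle**$(S)$. Repeat Pick$(S)$ while $S$ holds any mass. Then make every point of $S$ inactive.

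Only active points hold mass. Process the nodes $v$ by increasing level, as follows.

1. If $v$ is long, Settle each of its cells, and call $v$ *settled*.
2. If $v$ is short and has at least two maximal settled descendants, Settle$(S_v)$, and call $v$ *settled*.
3. Otherwise, repeat Pick$(S_v)$ while $\Pr[w(X\cap S_v)>w(C\cap S_v)]>1/\lambda$.

The probability in Step 3 is the expectation of a test, so it is known.

Whenever the pick of $h$ withdraws mass $\mu$ from $i$, send $\mu w_i$ units of flow from $i$ to $h$. Since $w_i\le w_h$, the point $h$ receives at most $w_h$ in total. When a node $u$ is settled, all mass of $S_u$ has been withdrawn by picks inside $S_u$, and $C\cap S_u$ never changes again. Consequently,
$$w(C\cap S_u\cap F_1)\ge\lambda\,E[w(X\cap S_u\cap F_1)]. \tag{5}$$

▶ **Lemma 16.** *Every Pick finds an active point, and the procedure is a $\delta$-rounding.*

**Proof.** Since $C_0\subseteq C$, inequality (5) and Markov's inequality show that every settled node $v$ satisfies
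$$\Pr[w(X\cap S_v)>w(C\cap S_v)]\le1/\lambda. \tag{6}$$
A node $v$ in Step 3 has at most one maximal settled descendant $u$. Suppose $S_v$ has no active point. If $u$ does not exist, then $S_v\subseteq C$ and (6) is trivial. If $u$ exists, then $S_v\setminus S_u\subseteq C$, and (6) for $u$ implies (6) for $v$. So Step 3 never calls Pick without an active point. Since $C$ only grows, (6) holds for every node at the end.

Let $g$ be given. For a long ball $e$, put $N(e)=B(e)\cap F_1$. All mass of $N(e)$ was withdrawn inside sets of diameter at most $(H+2)r(e)=(K-3)r(e)$. So Lemma 11 applies to the set of long balls, with every $\bar N(e)$ empty, and gives prices $p$. Writing $S_e$ for the region of the node to which $e$ belongs, define
$$\ell(X)=\frac1\lambda\sum_{i\in X}p_iw_i+\sum_{e\text{ short}}g(e)\,\mathbf 1[w(X\cap S_e)>w(C\cap S_e)].$$
By Lemma 11 and (6), its expectation is at most $1/\lambda=1-\delta$.

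Fix $X$. Let $\mathcal G_1$ be the set of long balls provided by Lemma 11, and let $\mathcal G_2$ be the set of short balls with $w(X\cap S_e)\le w(C\cap S_e)$. Then $g(\mathcal G_1)+g(\mathcal G_2)\ge1-\ell(X)$.

To see that $C$ dominates $X$ on $\mathcal G_2$, visit the regions $S$ of these balls by increasing level. Send the unsent weight of $X\cap S$ to the unused capacity of $C\cap S$. By laminarity, everything that $C\cap S$ received earlier came from $X\cap S$, so enough capacity remains. The weight of $X\cap B(e)$ travels at most $(H+2)r(e)$. ◀

### 4.2 Counting the Centers

It remains to bound the loans, and the difficulty lies in Step 3. There a pick is made only when nearly all solutions outweigh $C$ in the region, and we would like to pay for it with one center from each of them. However, a solution may outweigh $C$ only because it has a surplus inside a settled descendant. The next lemma shows that the solutions with a deficit there have enough spare centers to compensate.

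▶ **Lemma 17.** *Consider any moment while Step 3 processes a node $v$. Let $u$ be its maximal settled descendant, and let $Z=(S_v\cap F_1)\setminus S_u$, where $S_u=\emptyset$ if $u$ does not exist. If $m$ points of $Z$ have been picked so far, then $m\le\lambda y(Z)+\lambda$. If $u$ does not exist, then $m\le\lambda y(Z)$.*

**Proof.** All $m$ picks were made by Step 3, at $v$ or at its descendants. Say that $X$ *beats* a pick made in a region $S$ if $w(X\cap S)>w(C\cap S)$ just before the pick. Each pick is beaten with probability more than $1/\lambda$. So the number $m(X)$ of picks beaten by $X$ has expectation at least $m/\lambda$.

Call a pick *upper* if it was made at an ancestor of $u$. The other picks were made in regions disjoint from $S_u$. Put
$$W=w(C\cap S_u\cap F_1),\qquad D=w(X\cap S_u\cap F_1)-W.$$
Then $D\ge-W$, and $E[D]\le-\delta W$ by (5). If there are upper picks, let $h^*$ be a lightest one, and let $w^*$ be its weight.

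Fix $X$. We replay the $m$ picks in order and match them to points of $X\cap Z$, all of which are initially *free*. Consider a pick $h$ made in a region $S$. If $h$ is a free point, match it to itself. Otherwise match it to any free point of $S$, if there is one. Under this rule free points are always active, so the free points of $S$ weigh at most $w_h$ when $h$ is picked.

We make one exception. If $D<0$ and $X$ beats $h^*$, then just before matching $h^*$ we *discard* $\lfloor-D/w^*\rfloor$ free points from its region. We check below that there are enough.

Suppose $X$ beats a pick made in $S$. Since $C_0\subseteq C$, we have $w(X\cap S\cap F_1)>w(C\cap S\cap F_1)$ at that time. By laminarity, each point of $S$ matched earlier is matched to a pick in $S$, and that pick is at least as heavy. Cancelling these pairs gives
$$w(\text{earlier unmatched picks in }S)<w(\text{free points in }S)+\begin{cases}D+w(\text{discarded points})&\text{for an upper pick,}\\0&\text{otherwise.}\end{cases} \tag{7}$$
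Discarded points do not appear in the second case, because any later region containing one belongs to an ancestor of $u$. In particular, every beaten pick that is not upper gets matched. If there are no upper picks, then $|X\cap Z|\ge m(X)$, and taking expectations gives $m\le\lambda y(Z)$. So assume that there are upper picks.

First suppose $D\le0$. If $X$ beats $h^*$, then by (7) the free points in its region have total weight more than $-D$. Each weighs at most $w^*$, so there are more than $-D/w^*$ of them. Thus the discarding is possible and leaves a free point. At all times $D+w(\text{discarded points})\le0$, so by (7) every beaten pick gets matched.

Now suppose $D>0$. Then nothing is discarded. If the $s$th beaten but unmatched pick exists, it and the $s-1$ before it are upper, and (7) gives $(s-1)w^*<D$. So there are at most $D/w^*+1$ such picks.

Write $D^+=\max(D,0)$ and $D^-=\max(-D,0)$. Counting matched and discarded points gives, in both cases,
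$$|X\cap Z|\ge m(X)-1-\frac{D^+-D^-\,\mathbf 1[X\text{ beats }h^*]}{w^*}.$$
We have $D^-\le W$, and $X$ fails to beat $h^*$ with probability less than $\delta$. So the expectation of the numerator is
$$E[D]+E\big[D^-\,\mathbf 1[X\text{ does not beat }h^*]\big]\le-\delta W+\delta W=0.$$
Therefore $y(Z)\ge m/\lambda-1$. ◀

▶ **Lemma 18.** *The rounding selects at most $(1+\varepsilon)k$ centers.*

**Proof.** We have $|C_0|\le\lambda y(C_0)$, and the initial mass is $\lambda y(F_1)$. So $|C|$ is at most $\lambda k$ plus the sum of the loans.

Let $N\le16k/H$ be the number of cells. There are at most $N$ long nodes. In the forest formed by the settled nodes, every short node has at least two children, so there are at most $N$ short settled nodes. Hence there are at most $2N$ settled nodes, and at most $2N$ calls to Settle. Each call takes at most one loan, of size less than $1$.

Suppose Step 3 takes a loan at $v$. Immediately afterwards, the set $Z$ of Lemma 17 holds no mass. The $m$ picks in $Z$ have then withdrawn exactly $\lambda y(Z)$, so their loans sum to $m-\lambda y(Z)>0$. By Lemma 17, the node $v$ has a maximal settled descendant $u$, and this sum is at most $\lambda$.

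For a fixed $u$, the unsettled nodes whose maximal settled descendant is $u$ form an upward path. Applying the above bound to the last loan on this path shows that all loans on the path sum to at most $\lambda\le2$.

In total the loans are at most $2N+2\cdot2N\le96k/H\le\varepsilon k/2$. ◀

We can now prove our main theorem for clustering.

▶ **Theorem 19.** *Consider an instance of Faulty Norm $k$-Clustering in any metric space, with any monotone norm given by the oracle (1), and let $C_{opt}$ be an optimal solution. For any $0<\varepsilon\le1$, a randomized algorithm running in time polynomial in the input size and $1/\varepsilon$ finds a set $C$ of at most $(1+\varepsilon)k$ centers such that, with high probability,*
$$cost(C)=O(\varepsilon^{-z-1})\cdot cost(C_{opt}).$$

**Proof.** Apply Lemmas 5 and 14, and build the family of regions. By Lemmas 16 and 18, we have a $\delta$-rounding of stretch $K$ whose outputs all have at most $(1+\varepsilon)k$ centers. It runs in polynomial time, since it processes at most $2k(T+1)$ nodes and makes at most $n$ picks. As $K=O(1/\varepsilon)$ and $\delta\ge\varepsilon/3$, Lemma 10 gives the ratio $O(K^z/\delta)=O(\varepsilon^{-z-1})$. ◀

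### 4.3 The Need for Extra Centers

For completeness, we adapt the hidden set argument of Svitkina and Fleischer [23] to our oracle.

▶ **Proposition 20.** *Let $0\le s\le k$. Suppose a randomized algorithm for Problem 2 makes polynomially many oracle calls and selects at most $k+s$ centers. Then on some instance with $O(k)$ points and all probabilities equal to $1$, its ratio is $\Omega(\min\{k/s,\sqrt k/\log k\})$ with probability $1-o(1)$.*

**Proof.** Let $\alpha=\max\{s,\lceil\sqrt k\ln k\rceil\}$, $\beta=\lceil12\alpha^2/k\rceil$, and $n=k+2\alpha$. Let all distances in $P\cup\{o\}$ be $1$. For a uniformly random set $Q\subseteq P$ of size $2\alpha$, define
$$f(u)=\max\Big\{\sum_{i\in I}|u_i|\ :\ |I|\le\alpha,\ |I\cap Q|\le\beta\Big\}.$$
The $k$ centers $P\setminus Q$ have cost at most $\beta$.

Let $I(u)$ be the set of the $\alpha$ largest coordinates of $u$, with ties broken by index. The oracle for $f$ returns the indicator vector of $I(u)$ if $|I(u)\cap Q|\le\beta$, and that of a maximizing set otherwise.

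Run the algorithm against a reference oracle that always returns the indicator vector of $I(u)$. Collect the sets returned, together with one set of $\alpha$ points that the algorithm does not select. These sets are independent of $Q$, and each meets $Q$ in at most $\beta/6$ points in expectation. By the Chernoff bound, each meets $Q$ in more than $\beta$ points with probability at most $2^{-\beta}=k^{-\omega(1)}$.

So with probability $1-o(1)$, the run against the true oracle is identical and its output has cost $\alpha$. The ratio is then at least $\alpha/\beta=\Omega(k/\alpha)$. Averaging gives a fixed $Q$ for which this holds. ◀

## 5 Conditional Value at Risk

A planner may care about the worst realizations rather than the average one. For a positive integer $N$, the *conditional value at risk* of $C$ at level $1/N$ is the mean of $f(Y_C^z)$ over its worst $1/N$ fraction of outcomes. Our roundings never look at the objective, so they apply to this setting unchanged.

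▶ **Corollary 21.** *Theorems 13 and 19 remain true when $cost(C)$ is the conditional value at risk at level $1/N$. The running times are then also polynomial in $N$, and the ratios do not depend on $N$.*

**Proof.** The conditional value at risk equals $\int_0^\infty\min\{1,N\Pr[f(Y_C^z)>s]\}\,ds$. For $q\in[0,1]$, the quantity $1-(1-q)^N$ is within a factor of $2$ of $\min\{1,Nq\}$. So it suffices to minimize $E[\max_jf(Y_j^z)]$, where $Y_1,\dots,Y_N$ are independent copies of $Y_C$.

The form of the objective is used only in Lemmas 5, 7, and 14. In Lemma 5, replace $n$ by $nN$. The inequalities in Lemma 14 hold in every realization, so they hold for the maximum.

For Lemma 7, let $a^{(j)}=a(Y_j^z)$ for the first index $j$ maximizing $\langle a(Y_j^z),Y_j^z\rangle$, and let $a^{(j)}=0$ for all other indices. Then $\sum_j\langle a^{(j)},Y_j^z\rangle\ge\frac12\max_jf(Y_j^z)$, and $\sum_j\langle a^{(j)},u_j\rangle\le\max_jf(u_j)$ for all $u_1,\dots,u_N\ge0$. These two facts replace (1). Define the charges by
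$$g_C(x,t)=r_t^z\sum_jE\big[a^{(j)}_x\,\mathbf 1[Y_j(x)>Kr_t]\big].$$
Part (a) follows from (2) as before. Part (b) follows by coupling the coins separately for each copy. For part (c), estimate the $j$th term by conditioning only the $j$th copy. Each sample is again at most $r_t^z\,q\,f(\mathbf 1_x)\le2\cdot4^zG_C$. ◀
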